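\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Hist}{\mathrm{CCV}^{\mathrm{hist}}_{T,2}}
\newcommand{\HistOne}{\mathrm{CCV}^{\mathrm{hist}}_{T,1}}
\newcommand{\xs}{x_T^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{RECLASP: The optimal trade-off between regret, memory and squared
penalties under persistent constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Constrained Online Convex Optimization (COCO) with persistent
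constraints, where each action pays a squared penalty for every constraint
revealed so far that it violates. Known methods control this penalty by storing
all $T$ constraints. We determine what is possible when only $m\le T/4$ can be
stored. For convex losses in high dimension, with a regret budget $R$ of order
between $\sqrt T$ and $T$, the optimal expected penalty is
$\Theta(T^2\min\{1,\log(T/R)/m\})$. For strongly convex losses it is
$\Theta(T^2/m)$, attained with $O(\log T)$ regret. Both upper bounds come from
one randomized algorithm, RECLASP. They are dimension-free and hold for arbitrary
convex Lipschitz constraints chosen adaptively. The lower bounds allow unlimited
computation and a large auxiliary memory. In contrast, every deterministic
learner pays $\Omega(T^2)$. In each fixed dimension $n\ge2$, the optimal penalty
is $T^2m^{-(n+3)/(n-1)}$, up to polylogarithmic factors and an additive
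polylogarithmic term.
\end{abstract}

\section{Introduction}

In Constrained Online Convex Optimization (COCO), a learner plays for $T$ rounds
on a convex set $\K\subset\mathbb R^n$. In round $t$ it commits to $x_t\in\K$,
and only then sees a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. With
$\K_t=\{x\in\K: g_t(x)\le0\}$, its regret is
\[
\Reg=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(\xs),\qquad
\xs\in\operatorname*{arg\,min}_{x\in\K_1\cap\dots\cap\K_T}\ \sum_{t=1}^T f_t(x).
\]
The usual measures of cumulative constraint violation (CCV) are
$\mathrm{CCV}_{T,1}=\sum_t g_t^+(x_t)$ and
$\mathrm{CCV}_{T,2}=\sum_t (g_t^+(x_t))^2$, where $g^+=\max\{0,g\}$. Under either
one, a constraint expires after a single round.

The comparator $\xs$, however, obeys all constraints at all times.
\citet{clasp} proposed holding the learner to the same standard through the
\emph{persistent} metric
\[
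\Hist=\sum_{t=1}^T\sum_{\tau=1}^t\bigl(g_\tau^+(x_t)\bigr)^2 .
\]
We write $\HistOne$ for the same sum without the squares. Both are trivially
$O(T^2)$.

A main attraction of their algorithm, CLASP, is that it stores no past
constraint. Its variant for persistent constraints stores all of them. This
raises the question we answer here: \emph{how many constraints must a low-regret
learner remember in order to keep respecting the ones it has seen?}

\subsection{Related Work}

We group earlier COCO algorithms by what they retain, and then turn to bounded
memory in neighboring fields.

\paragraph{No stored constraints.}
\citet{sinha2024} obtain $\Reg\le O(\sqrt T)$ and
$\mathrm{CCV}_{T,1}\le O(\sqrt T\log T)$ for convex losses, using an exponential
Lyapunov function. CLASP \citep{clasp} projects onto the latest set $\K_t$. It
obtains $\Reg\le O(T^{\max\{\beta,1-\beta\}})$ and
$\mathrm{CCV}_{T,2}\le O(T^{1-\beta})$ for $\beta\in(0,1)$, and both bounds
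become $O(\log T)$ for strongly convex losses. These results do not control
$\Hist$.

\paragraph{All constraints stored.}
\citet{vaze2025} project onto the intersection of all past sets. For this method,
\citet{bala2026} prove $\mathrm{CCV}_{T,1}\le O(T^{1/3})$ in the plane, and
\citet{sarkar2026} prove $\mathrm{CCV}_{T,1}\le O(\log T)$ for strongly convex
losses in fixed dimension. As \citet{clasp} observe, the persistent and the usual
metrics coincide for such methods. Their storage can grow linearly with $T$.

\paragraph{Bounded memory.}
In continual learning, violating an old constraint is called forgetting.
Successive projections can forget almost everything under an adversarial ordering
\citep{evron2023}, although they behave well when the sets are drawn
independently \citep{schliserman2026}. Memory lower bounds are known when every
past task must be solved \citep{knoblauch2020,chen2022}. These settings have no
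regret objective. In streaming, a random sample stays representative against an
adaptive adversary if its size grows with the logarithm of the number of possible
queries \citep{beneliezer2020a}. For our problem that logarithm grows linearly
with $n$. We know of no earlier dimension-free bound $\Hist=o(T^2)$ for a
no-regret learner that stores $o(T)$ constraints.

\subsection{Contributions}

We study learners that store at most $m$ constraints, and we propose
\textbf{RECLASP} (REservoir CLASP). All lower bounds assume $m\le T/4$.

\begin{itemize}[leftmargin=*]
\item \textbf{Convex losses.} For every regret budget $R$ of order between
$\sqrt T$ and $T$, RECLASP achieves
\[
\E\,\Hist\le O\Bigl(T^2\min\Bigl\{1,\frac{\log(T/R)}{m}\Bigr\}\Bigr)
\]
in any dimension (Theorem~\ref{thm:convex}). In high dimension no learner does
better, logarithm included (Theorem~\ref{thm:lower}). The same two theorems show
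that the optimal $\HistOne$ is of order $T^2\min\{1,\sqrt{\log(T/R)/m}\}$.

\item \textbf{Strongly convex losses.} RECLASP achieves $\Reg\le O(\log T)$ and
$\E\,\Hist\le O(T^2/m)$ (Theorem~\ref{thm:strong}). This penalty is optimal even
among learners that ignore regret (Theorem~\ref{thm:blind}). At optimal regret,
strong convexity therefore saves a factor of order $\log T$ in memory.

\item \textbf{Randomization is necessary.} In high dimension, every deterministic
learner has $\Hist\ge\Omega(T^2)$ on some instance (Theorem~\ref{thm:blind}).

\item \textbf{Fixed dimension.} For fixed $n\ge2$, the optimal dependence on
memory improves from $m^{-1}$ to $m^{-(n+3)/(n-1)}$
(Theorems~\ref{thm:blind} and~\ref{thm:fixed}).

\item \textbf{Technique.} A stored constraint that has influenced an action can
no longer be trusted as a random sample, so RECLASP retires it. This principle is
the sketch switching of \citet{beneliezer2020b}, and it resembles the simulation
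of equivalence queries by fresh samples \citep{angluin1988}. Our new ingredient
is a test that charges the retired samples to the squared length of a projection,
at all violation scales at once. Firm non-expansiveness then bounds the total
charge, as it bounds the penalty in \citet{clasp}. The lower bound shows that
every learner uses up its stored constraints at the same rate.
\end{itemize}

\paragraph*{Relevance to machine learning.}
Some continual learning methods treat a buffer of past examples as constraints on
future updates \citep{lopezpaz2017}. Our results size such a buffer in the convex
setting. Keeping the mean squared violation of the past below $\varepsilon$ at
$O(\sqrt T)$ regret takes $\Theta(\varepsilon^{-1}\log T)$ stored constraints in
the worst case, as long as this is small compared with $T$. The number of model
parameters does not enter.

\section{Preliminaries}

Throughout, $T\ge2$, $[k]=\{1,\dots,k\}$, and $\nabla h(x)$ is a subgradient of
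$h$ at $x$. The letters $c$ and $C$ denote positive universal constants.

\paragraph{Projections and distances.}
For a non-empty closed convex set $F$, let $P_F$ be the Euclidean projection onto
$F$ and let $d_F(u)=\|u-P_F(u)\|$. Projections are firmly non-expansive
\citep[Chapter~4]{bauschke2017}:
\begin{equation}\label{eq:fne}
\|P_F(u)-P_F(v)\|^2+\|(u-P_F(u))-(v-P_F(v))\|^2\le\|u-v\|^2 .
\end{equation}
For $v\in F$ this reads $\|P_F(u)-v\|^2\le\|u-v\|^2-d_F(u)^2$.

\paragraph{Learners and adversaries.}
Between rounds, an \emph{$(m,s)$-learner} retains at most $m$ of the revealed
constraint functions, their round numbers, and a string of $s$ bits. It knows
$\K$, $T$, the current round and the constants in the assumptions below. It has
unlimited computation and free access to a private random string $\omega$. It
computes $x_t$ from its memory and $\omega$. It then sees $f_t$ and $g_t$ in full
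and updates its memory. A discarded constraint cannot be stored again unless it
is revealed again. The bits and round numbers together take at most $2^S$ values,
where
\[
S=s+m\log_2(T+1).
\]
An \emph{adversary} chooses $(f_t,g_t)$ from $x_1,\dots,x_t$ and its own
randomness. It does not see $\omega$ or the learner's memory. It is
\emph{oblivious} if it ignores the actions.

\paragraph{Assumptions.}
Every adversary must satisfy the standard conditions below on every play.

\begin{assumption}\label{as:1}
The set $\K$ is non-empty, compact and convex, with diameter at most $D$.
\end{assumption}

\begin{assumption}\label{as:2}
The functions $f_t,g_t:\mathbb R^n\to\mathbb R$ are convex, and their
subgradients at points of $\K$ have norm at most $L$.
\end{assumption}

\begin{assumption}\label{as:3}
The set $\K_1\cap\dots\cap\K_T$ is non-empty.
\end{assumption}

For $x\in\K$, these give $g_\tau^+(x)\le L\,d_{\K_\tau}(x)\le LD$. Hence
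\begin{equation}\label{eq:split}
\Hist\le L^2\sum_{t=1}^T\bigl(H_t(x_t)+d_{\K_t}(x_t)^2\bigr),\qquad
H_t(x)=\sum_{\tau<t}d_{\K_\tau}(x)^2 .
\end{equation}
We will also use that, for $u,v\in\K$,
\begin{equation}\label{eq:lip}
\bigl|\,\|u-\xs\|^2-\|v-\xs\|^2\bigr|\le2D\|u-v\| .
\end{equation}

\section{The RECLASP algorithm}

RECLASP keeps $m\le T$ slots. Each is an independent reservoir sampler of size
one \citep{vitter1985}: in round $t\ge2$, slot $j$ holds $g_{\sigma_j}$, with
$\sigma_j$ uniform on $[t-1]$. A pointer $p$ marks slots $1,\dots,p$ as retired.
We say that slot $j>p$ \emph{fires} at $x$ in round $t$ if
\begin{equation}\label{eq:fire}
(t-1)\,d_{\K_{\sigma_j}}(x)^2\ \ge\ (j-p)\,\rho ,
\end{equation}
where $\rho$ is a fixed threshold. No slot fires in round $1$. Thus a slot close
to the pointer reacts to a small violation, while a distant slot reacts only to a
large one.

\begin{algorithm}
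\caption{RECLASP}\label{alg:main}
\begin{algorithmic}
\Require $\K$, $T$, $m$, and a step-size rule with its constant $\Lambda$
\State Set $\rho=4\Lambda TD^2/m$, $b=\lceil2T/m\rceil$, $p=0$, and choose
$y_1\in\K$
\For{$t=1,\dots,T$}
  \State $x\gets y_t$, \ $r_t\gets0$
  \While{some slot fires at $x$}
    \State Let $j$ be the first such slot
    \State $r_t\gets r_t+d_{\K_{\sigma_j}}(x)^2$, \
           $x\gets P_{\K_{\sigma_j}}(x)$, \ $p\gets j$
  \EndWhile
  \State Play $x_t=x$ and observe $f_t,g_t$
  \State $y_{t+1}\gets\mathrm{round}\bigl(P_\K(x_t-\eta_t\nabla f_t(x_t))\bigr)$
  \State For each $j$ independently, with probability $1/t$, store $g_t$ in slot
         $j$ and set $\sigma_j\gets t$
  \State If $b$ divides $t$, set $p\gets p+1$
\EndFor
\end{algorithmic}
\end{algorithm}

The map $\mathrm{round}$ returns a nearest point in a fixed $(D/T^2)$-net of
$\K$ with at most $(3T^2)^n$ points. Its only purpose is to keep the state
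finite. We use two step-size rules.

\paragraph{Convex losses.}
Fix $\kappa\in[\sqrt T,T]$. With $q_0=0$ and
$q_t=q_{t-1}+\lfloor Tr_t/D^2\rfloor/T$, set
\begin{equation}\label{eq:stepA}
\eta_t=\frac DL\max\Bigl\{\frac{e^{-q_t}}{\kappa},\frac1T\Bigr\},\qquad
\Lambda=6+\log\frac T\kappa .
\end{equation}
The exponential damping plays the role of the Lyapunov weights of
\citet{sinha2024}.

\paragraph{Strongly convex losses.}
If every $f_t$ is $\mu$-strongly convex, set
\begin{equation}\label{eq:stepB}
\eta_t=\frac1{\mu t},\qquad\Lambda=1+\frac{2L}{\mu D}.
\end{equation}

Under either rule, RECLASP is an $(m,O(n\log T))$-learner. Every set onto which
it projects contains $\xs$, so repeated use of \eqref{eq:fne} gives
\begin{equation}\label{eq:progress}
\|x_t-\xs\|^2\le\|y_t-\xs\|^2-r_t .
\end{equation}

\section{Bounding \texorpdfstring{$\Hist$}{the persistent violation}}

The bound is built in three steps. We limit the total projection length, show
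that a point at which no slot fires is nearly feasible, and sum over the values
of the pointer. The lemmas hold against every adversary and for both step-size
rules. They are proved in the Appendix.

\begin{lemma}\label{lem:move}
On every play, $\sum_{t=1}^T(t-1)r_t\le\Lambda TD^2$ and
$\sum_{t=1}^Tr_t\le O(\log T)$.
\end{lemma}

Let $V_p$ be the largest value of $H_t(x_t)$ over the rounds in which the pointer
equals $p$ when $x_t$ is played. Set $V_p=0$ if there is no such round.

\begin{lemma}\label{lem:audit}
The pointer never exceeds $3m/4$. For all $p$ and all $z\ge0$, we have
$\Pr(V_p>z\rho)\le e^{1-z}$.
\end{lemma}

\begin{lemma}\label{lem:ccv}
We have $\E\,\Hist\le25\Lambda L^2D^2T^2/m$ and
$\E\,\HistOne\le5LDT^2\sqrt{\Lambda/m}$.
\end{lemma}

A union bound in Lemma~\ref{lem:audit} also controls every round at once. With
probability at least $1-\delta$, we have $H_t(x_t)\le\rho(1+\log(m/\delta))$ for
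all $t$.

\section{Analysis of RECLASP}

It remains to bound the regret. Write $a_t=\|x_t-\xs\|^2$. Non-expansiveness of
$P_\K$, together with \eqref{eq:lip} for the rounding, gives
\[
\|y_{t+1}-\xs\|^2\le a_t-2\eta_t\ip{\nabla f_t(x_t)}{x_t-\xs}
+\eta_t^2L^2+2D^2/T^2 .
\]
Therefore, with $\mu=0$ for merely convex losses,
\begin{equation}\label{eq:onestep}
f_t(x_t)-f_t(\xs)\le\frac{a_t-\|y_{t+1}-\xs\|^2}{2\eta_t}-\frac\mu2a_t
+\frac{\eta_tL^2}2+\frac{D^2}{\eta_tT^2}.
\end{equation}

\begin{theorem}[Convex losses]\label{thm:convex}
With the step sizes \eqref{eq:stepA}, RECLASP has $\Reg\le LD(\kappa+1)$ on every
play. Against every adversary,
\[
\E\,\Hist\le25L^2D^2T^2\,\frac{6+\log(T/\kappa)}m,\qquad
\E\,\HistOne\le5LDT^2\sqrt{\frac{6+\log(T/\kappa)}m}.
\]
\end{theorem}

\begin{proof}
Since $\|y_t-\xs\|\le D$, inequality \eqref{eq:progress} gives
\[
a_t\le(1-r_t/D^2)\|y_t-\xs\|^2\le e^{-r_t/D^2}\|y_t-\xs\|^2 .
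\]
By \eqref{eq:stepA}, $\eta_{t-1}\le e^{r_t/D^2}\eta_t$, where
$\eta_0=D/(L\kappa)$. Hence $a_t/\eta_t\le\|y_t-\xs\|^2/\eta_{t-1}$, and
\eqref{eq:onestep} telescopes. Using $D/(LT)\le\eta_t\le\eta_0$,
\[
\Reg\le\frac{D^2}{2\eta_0}+\frac{T\eta_0L^2}2+LD
=LD\Bigl(\frac\kappa2+\frac T{2\kappa}+1\Bigr)\le LD(\kappa+1).
\]
The violation bounds are those of Lemma~\ref{lem:ccv}.
\end{proof}

\begin{theorem}[Strongly convex losses]\label{thm:strong}
For $\mu$-strongly convex losses and the step sizes \eqref{eq:stepB}, RECLASP
achieves, against every adversary,
\[
\Reg\le\frac{L^2}{2\mu}(1+\log T)+\mu D^2,\qquad
\E\,\Hist\le25L^2D^2\Bigl(1+\frac{2L}{\mu D}\Bigr)\frac{T^2}m .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:progress}, the right side of \eqref{eq:onestep} is at most
\[
\frac{\mu(t-1)}2\|y_t-\xs\|^2-\frac{\mu t}2\|y_{t+1}-\xs\|^2
+\frac{L^2}{2\mu t}+\frac{\mu D^2}{T}.
\]
Summing over $t$ bounds the regret, and Lemma~\ref{lem:ccv} bounds the penalty.
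\end{proof}

\section{Lower Bounds}

Let $1\le m\le T/4$. All our adversaries begin with a \emph{loading stage}. They
choose constraints $h_1,\dots,h_{2m}$ and reveal each of them
$\lfloor T/(4m)\rfloor\ge T/(8m)$ times, in a fixed order. This takes at most
$T/2$ rounds.

Let $W$ denote the bits and round numbers held by the learner at the end of this
stage. It takes at most $2^S$ values. It determines the set $B=B(W)\subset[2m]$
of those $i$ for which $h_i$ is stored, and $|B|\le m$. Given $\omega$, the
learner's later behavior depends on the loading stage only through $W$ and
$(h_i)_{i\in B}$.

\paragraph{Convex losses.}
The next theorem matches Theorem~\ref{thm:convex} with $\kappa=R/16$, whenever
$R\ge16\sqrt T$. For large $n$ it allows far more bits than RECLASP uses.

\begin{theorem}[The logarithm is necessary]\label{thm:lower}
Let $1\le R\le T/258$ and $n\ge Cm^3\log(s+T)$. Let $\K$ be the ball of radius
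$2$ about the origin, and let $L=2$. Suppose an $(m,s)$-learner has
$\E\,\Reg\le R$ against every adversary. Then some adversary forces
\begin{align*}
\E\,\Hist&\ge cT^2\min\{1,\log(T/R)/m\},\\
\E\,\HistOne&\ge cT^2\min\bigl\{1,\sqrt{\log(T/R)/m}\bigr\}.
\end{align*}
\end{theorem}

The idea is as follows. The losses force the learner to visit about $\log(T/R)$
regions in turn. To keep its violations well below a level $\gamma$ in a region,
it must combine about $\gamma^{-2}$ stored constraints, and its actions reveal
which ones. The next region is chosen so that those constraints are useless
there.

Phases of geometrically growing weight appear in the lower bounds of
\citet{sarkar2026}. Encoding subsets by nearly orthogonal directions follows
\citet{feldman2016}. Identifying samples by correlation and then excluding them
is the strategy of interactive fingerprinting \citep{hardt2014,steinke2015}.

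\begin{proof}
Set
\[
J=\min\{m,\lfloor\log_{258}(T/R)\rfloor\},\quad
\gamma=\frac1{48}\sqrt{\frac Jm},\quad
\delta=\frac1{1200m},\quad M=(s+T)^4 .
\]
Then $J\ge1$, $\gamma\le1/48$ and $\delta\le\gamma/25$.

\emph{The constraints.}
A \emph{label} is a triple $\alpha=(k,A,j)$ with $k\in[J]$, $A\subset[2m]$ and
$j\in[M]$. For each label, draw vectors
$u_\alpha,z_\alpha,e_{\alpha,1},\dots,e_{\alpha,2m}$ from $N(0,I/n)$, all
independently. Put $w_{\alpha,i}=\gamma z_\alpha+e_{\alpha,i}$ and
\[
h_i(x)=\max_{\alpha=(k,A,j):\ i\in A}
\Bigl\{\gamma\ip{u_\alpha}x-\ip{w_{\alpha,i}}x-\frac\gamma4\Bigr\}.
\]
Let $\mathcal G$ be the event that the Gram matrix of all the drawn vectors is
entrywise within $\delta$ of the identity. If $\mathcal G$ fails, the adversary
reveals only zero functions.

On $\mathcal G$, each $h_i$ is $2$-Lipschitz, and each point $u_\alpha+z_\alpha$
lies in $\K$. If the vectors were orthonormal, every affine piece of every $h_i$
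would equal $-\gamma/4$ at this point. The actual value differs by at most
$6\delta<\gamma/4$. So every point $u_\alpha+z_\alpha$ satisfies all the
constraints.

\emph{The losses.}
The loading stage has zero losses, and all constraints revealed after it are zero
functions. It is followed by phases $I_1,\dots,I_J$, each of
$\ell=\lfloor T/(2J)\rfloor\ge T/(4J)$ rounds. Any remaining rounds have zero
losses. Let $A_1=[2m]$. At the start of phase $k$, the adversary draws a fresh
uniform $j_k\in[M]$ and sets $\alpha_k=(k,A_k,j_k)$. Throughout the phase it uses
\[
f_t(x)=\lambda_k\bigl(1-\ip{u_{\alpha_k}}x\bigr)^+,\qquad\lambda_k=129^{k-J}.
\]
At the end of the phase it sets
\[
E_k=\{i\in A_k:\ip{e_{\alpha_k,i}}{x_t}>\delta\text{ for some }t\in I_k\},
\qquad A_{k+1}=A_k\setminus E_k .
\]

\emph{The learner must follow the losses.}
For $t\in I_k$ let $\phi_t=(1-\ip{u_{\alpha_k}}{x_t})^+$. Consider the adversary
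that acts as above through phase $k$ and uses zero losses afterwards. Off
$\mathcal G$ the regret is zero. On $\mathcal G$, the learner's total loss is at
least $\lambda_k\sum_{t\in I_k}\phi_t$, while that of the feasible point
$u_{\alpha_k}+z_{\alpha_k}$ is at most
\[
\ell\Bigl(2\delta\lambda_k+2\sum_{k'<k}\lambda_{k'}\Bigr)\le\ell\lambda_k/32 .
\]
Also $R\le\ell\lambda_k/32$, because $128J\cdot129^{J-1}\le258^J\le T/R$. The
regret guarantee therefore gives
\begin{equation}\label{eq:follow}
\E\Bigl[\mathbf 1_{\mathcal G}\sum_{t\in I_k}\phi_t\Bigr]\le\frac\ell{16}.
\end{equation}
The two adversaries agree through phase $k$, so \eqref{eq:follow} holds against
the original one, for every $k$.

\emph{The learner cannot use what it has not stored.}
For $\alpha=(k,A,j)$ define
\[
v_\alpha=z_\alpha-\gamma\sum_{i\in A\cap B}e_{\alpha,i}.
\]
Call phase $k$ \emph{clean} if, for all $t\in I_k$,
\begin{equation}\label{eq:clean}
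\ip{v_{\alpha_k}}{x_t}\le\tfrac1{16}\qquad\text{and}\qquad
|\ip{e_{\alpha_k,i}}{x_t}|\le\delta\quad\text{for all }i\notin B .
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:clean}
With probability at least $1/2$, the event $\mathcal G$ holds and all phases are
clean.
\end{lemma}

\emph{Counting the violations.}
Work on the event of Lemma~\ref{lem:clean}. The sets $E_k$ are then disjoint
subsets of $B$, so every $i\notin B$ belongs to every $A_k$. Fix $t\in I_k$. For
$i\in(A_k\cap B)\setminus E_k$ we have $\ip{e_{\alpha_k,i}}{x_t}\le\delta$.
Moreover, $\|\sum_{i\in E_k}e_{\alpha_k,i}\|^2\le|E_k|(1+m\delta)$ and
$\|x_t\|\le2$. Hence
\[
\ip{z_{\alpha_k}}{x_t}
=\ip{v_{\alpha_k}}{x_t}+\gamma\sum_{i\in A_k\cap B}\ip{e_{\alpha_k,i}}{x_t}
\le\frac1{16}+\gamma m\delta+3\gamma\sqrt{|E_k|}.
\]
For $i\notin B$, the piece of $h_i$ with label $\alpha_k$ now gives
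\[
h_i(x_t)\ge\gamma(1-\phi_t)-\gamma\ip{z_{\alpha_k}}{x_t}-\delta-\frac\gamma4
\ge\gamma\Bigl(\frac58-\phi_t-3\gamma\sqrt{|E_k|}\Bigr),
\]
where we used $\gamma m\delta+\delta/\gamma\le1/16$. By Cauchy--Schwarz,
$3\gamma\sum_k\sqrt{|E_k|}\le3\gamma\sqrt{Jm}=J/16$. Summing over the rounds of
all phases,
\[
\sum_th_i^+(x_t)\ge\gamma\Bigl(\frac9{16}J\ell-\sum_t\phi_t\Bigr).
\]
This holds for at least $m$ indices $i$, and each $h_i$ was revealed at least
$T/(8m)$ times. Lemma~\ref{lem:clean} and \eqref{eq:follow} yield
\[
\E\,\HistOne\ge\frac T8\,\gamma\Bigl(\frac9{32}-\frac1{16}\Bigr)J\ell
\ge\frac7{1024}\gamma T^2 .
\]
Since $J\ge c\min\{m,\log(T/R)\}$, this is the bound for $\HistOne$. The bound
for $\Hist$ follows from $\Hist\ge(\HistOne/T)^2$ and Jensen's inequality.
\end{proof}

\paragraph{Arbitrary losses.}
The next bounds need no assumption on the regret. They apply, for example, to the
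strongly convex losses $f_t(x)=\|x\|^2/2$. Part (a) matches
Theorem~\ref{thm:strong} as soon as $n\ge1+\log_2S$. Its proof adapts the
standard entropy argument for the index problem in one-way communication.

\begin{theorem}[Bounds that ignore regret]\label{thm:blind}
Let $\K$ be the unit ball in $\mathbb R^n$, $n\ge2$, and let $L=1$. Fix any loss
sequence satisfying Assumption~\ref{as:2}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $(m,s)$-learner, an oblivious adversary using these losses forces
$\E\,\Hist\ge cT^2m^{-1}S^{-4/(n-1)}$.
\item If the learner is deterministic and $n\ge2m+2+\log_2S$, some fixed sequence
of constraints forces $\Hist\ge cT^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use a set of $\Gamma$ labels, specified below. Let
$\delta=\frac13\Gamma^{-1/(n-1)}$. A cap of chordal radius $r\le1$ covers at most
a fraction $r^{n-1}$ of the unit sphere. So a maximal $3\delta$-separated subset
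of the sphere has at least $\Gamma$ points. Assign distinct such points
$v_{\alpha,0}$ to the labels $\alpha$, and let $v_{\alpha,1}$ be a unit vector at
distance exactly $\delta$ from $v_{\alpha,0}$. All $2\Gamma$ points are then at
least $\delta$ apart. For $\beta\in\{0,1\}$ define
\[
\psi_{\alpha,\beta}(x)=\ip{v_{\alpha,\beta}}x-1+\frac{\delta^2}2,\qquad
\chi_\alpha(x)=1-\frac{\delta^2}4-\frac12\ip{v_{\alpha,0}+v_{\alpha,1}}x .
\]
Among our points, $\psi_{\alpha,\beta}$ is positive only at $v_{\alpha,\beta}$.
The function $\chi_\alpha$ vanishes at $v_{\alpha,0}$ and $v_{\alpha,1}$. We also
have $\psi_{\alpha,0}+\psi_{\alpha,1}+2\chi_\alpha\equiv\delta^2/2$. Hence, for
every $x$, at least one $\beta$ satisfies
\begin{equation}\label{eq:gadget}
\psi_{\alpha,\beta}^+(x)^2+\chi_\alpha^+(x)^2\ge\delta^4/32 .
\end{equation}

The adversary picks one bit $\beta_\alpha$ per label, and each $h_i$ is a maximum
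of some of the functions $\psi_{\alpha,\beta_\alpha}$. After the loading stage it
picks one label $\alpha$ and reveals $\chi_\alpha$ in every round. The point
$v_{\alpha,1-\beta_\alpha}$ satisfies all constraints. There are at least $T/4$
rounds $t>3T/4$, and by each of them $\chi_\alpha$ has been revealed at least
$T/4$ times.

(a) Take the labels $(i,j)\in[2m]\times[M]$ with $M=\lceil2S/m\rceil$, so that
$\Gamma\le6S$. Let $h_i$ be the maximum over the labels $(i,j)$, $j\in[M]$. Draw
the bits and the final label $\alpha$ independently and uniformly, and fix
$\omega$.

Let $Z$ consist of $W$ and the bits of the labels in $B\times[M]$. It takes at
most $2^{S+mM}$ values. So the conditional entropy of all $2mM$ bits given $Z$ is
at least $mM-S\ge mM/2$. By subadditivity, the conditional entropy of
$\beta_\alpha$ given $(Z,\alpha)$ is at least $1/4$. The binary entropy of $1/25$
is less than $1/4$. By Fano's inequality, any guess of $\beta_\alpha$ from
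$(Z,\alpha)$ is wrong with probability at least $1/25$.

For $t>3T/4$, the action $x_t$ is a function of $(Z,\alpha)$. Let $\hat\beta$ be
the smallest $\beta$ satisfying \eqref{eq:gadget} at $x_t$. Using $1-\hat\beta$
as the guess shows that $\Pr(\beta_\alpha=\hat\beta)\ge1/25$. On this event,
round $t$ contributes at least $\frac T{8m}\cdot\frac{\delta^4}{32}$ to $\Hist$.
Summing over $t$ and using $\delta^4\ge18^{-4}S^{-4/(n-1)}$ proves (a).

(b) Take the labels $(A,j)$ with $A\subset[2m]$, $|A|=m$ and $j\in[M]$, where
$M=\lfloor S\rfloor+1$. Then $\Gamma\le2^{n-1}$, so $\delta\ge1/6$. Let $h_i$ be
the maximum over the labels with $i\in A$. For each value of $W$, fix a set $A_W$
of size $m$ that is disjoint from $B(W)$.

Map each assignment of bits to the resulting $W$, together with the bits of all
labels whose set is not $A_W$. This map takes at most $2^{S+\Gamma-M}<2^\Gamma$
values, so two assignments have the same image. They give the same $W$. They also
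give the same stored functions, because no $h_i$ with $i\in B$ involves a label
$(A_W,j)$. They differ at some label $\alpha=(A_W,j)$, and we continue both plays
with $\chi_\alpha$.

The learner now takes the same actions in both plays. In each play, all $m$
functions $h_i$ with $i\in A_W$ dominate $\psi_{\alpha,\beta_\alpha}$. By
\eqref{eq:gadget}, each round $t>3T/4$ costs at least
$\frac T8\cdot\frac{\delta^4}{32}$ in one of the two plays. So one of them has
$\Hist\ge cT^2$.
\end{proof}

\section{Extensions}

Lemma~\ref{lem:move} and the two regret bounds use only \eqref{eq:progress}, the
step sizes and the update of $y_t$. We can therefore change how $x_t$ is obtained
from $y_t$.

\paragraph{Subgradient steps.}
Projections onto stored constraints can be avoided. In Algorithm~\ref{alg:main}
and in $H_t$, replace $d_{\K_\tau}(x)$ by $g_\tau^+(x)/L$, which is at most $D$.
Replace $P_{\K_\tau}(x)$ by $P_\K(x-g_\tau^+(x)\nabla g_\tau(x)/L^2)$. Since
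$\ip{\nabla g_\tau(x)}{x-\xs}\ge g_\tau(x)$, this step lowers $\|x-\xs\|^2$ by at
least $(g_\tau^+(x)/L)^2$. So \eqref{eq:split} and \eqref{eq:progress} still
hold, and Theorems~\ref{thm:convex} and~\ref{thm:strong} follow with the same
proofs.

\paragraph{Fixed dimension.}
When $n$ is fixed, a few well-chosen constraints make every violation small,
while a random sample makes violations rare. The two gains multiply, and their
product matches Theorem~\ref{thm:blind}(a). Below, constants may depend on
$n,L,D,\mu$, and $\tilde O$ hides powers of $\log T$. The proof is in the
Appendix.

\begin{theorem}[Fixed dimension]\label{thm:fixed}
Fix $n\ge2$. For each $1\le m\le T$, there is an $(m,O(m+\log T))$-learner such
that, against every adversary, $\Reg\le O(\sqrt T)$ and
\[
\E\,\Hist\le\tilde O\bigl(1+T^2m^{-(n+3)/(n-1)}\bigr).
\]
For strongly convex losses, the same holds with $\Reg\le O(\log T)$.
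\end{theorem}

Thus a polylogarithmic penalty is attainable with $T^{2/5}$, $T^{2/3}$ and
$T^{6/7}$ stored constraints in dimensions $2$, $3$ and $4$. For $n\ge6$,
Theorem~\ref{thm:blind}(a) rules it out even with $T/4$ stored constraints and
$\tilde O(T)$ bits.

\section{Conclusions}

We determined the cost of bounded memory in COCO with persistent constraints. In
high dimension, the optimal squared penalty is of order
$T^2\min\{1,\log(T/R)/m\}$ for convex losses and $T^2/m$ for strongly convex
ones. RECLASP attains both rates, and no deterministic learner improves on the
trivial order $T^2$.

Two questions remain open. Against oblivious adversaries with convex losses, our
upper and lower bounds differ by the factor $\log(T/R)$. Also, our hard
constraints are maxima of many affine functions. A single affine constraint can
be approximated with $O(n\log T)$ bits, so for affine constraints one should ask
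for the optimal trade-off measured in bits alone.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:move}}

Recall that $a_t=\|x_t-\xs\|^2\in[0,D^2]$. By \eqref{eq:progress}, $r_t\le D^2$.
For $t\ge2$ we have $\|y_t-x_{t-1}\|\le\eta_{t-1}L+D/T^2$. So
\eqref{eq:progress} and \eqref{eq:lip} give
\begin{equation}\label{eq:r}
r_t\le a_{t-1}-a_t+2DL\eta_{t-1}+2D^2/T^2 .
\end{equation}

Under \eqref{eq:stepA}, let $t_0$ be the first $t\ge1$ with
$q_t\ge\log(T/\kappa)$, or $t_0=T$ if there is none. The increments of $q_t$ are
at most $1$, so $q_{t_0}\le\log(T/\kappa)+1$. The floor loses less than $1/T$ per
round. Hence $\sum_{t\le t_0}r_t\le(\log(T/\kappa)+2)D^2$. For $t>t_0$ we have
$\eta_{t-1}=D/(LT)$, and summing \eqref{eq:r} gives $\sum_{t>t_0}r_t\le4D^2$.
Thus $\sum_tr_t\le\Lambda D^2$, which implies both claims.

Under \eqref{eq:stepB}, summing \eqref{eq:r} gives $\sum_tr_t\le O(\log T)$.
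Multiplying by $t-1$ before summing gives
\[
\sum_{t=1}^T(t-1)r_t\le\sum_{t=1}^{T-1}a_t+\frac{2DLT}\mu+D^2\le\Lambda TD^2 .
\]

\subsection{Proof of Lemma~\ref{lem:audit}}

By \eqref{eq:fire}, the firings in round $t$ advance the pointer by at most
$(t-1)r_t/\rho$. By Lemma~\ref{lem:move}, all firings together advance it by at
most $\Lambda TD^2/\rho=m/4$. The scheduled increments add at most $T/b\le m/2$.
This proves the first claim, and we may now assume $p\le3m/4$.

Condition on the adversary's randomness and on the coins of slots $1,\dots,p$ in
all rounds. Define the \emph{truncated play} by running the same algorithm
against the same adversary, except that slots above $p$ never fire. The truncated
play is fully determined by the conditioning. The algorithm always uses the first
slot that fires. So the true and truncated plays coincide until the true play
uses a slot above $p$, after which its pointer exceeds $p$ forever.

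Let $t$ be the first round in which the truncated play has pointer $p$ when it
acts and has $H_t(x_t)>z\rho$. If there is no such round, then $V_p\le z\rho$.
Otherwise $t\ge2$, and from now on $x_t$ and $\K_1,\dots,\K_{t-1}$ refer to the
truncated play. They, and $t$, are fixed by the conditioning. If $V_p>z\rho$,
the two plays must coincide up to and including the action $x_t$. In particular,
with the pointer at $p$, none of the slots $p+1,\dots,m$ fires at $x_t$ in
round $t$.

The indices held by these slots in round $t$ depend only on their own coins. They
are therefore independent and uniform on $[t-1]$. Let $\sigma$ be uniform on
$[t-1]$, and put $Y=(t-1)d_{\K_\sigma}(x_t)^2/\rho$. Then
\[
\E Y=H_t(x_t)/\rho>z,\qquad Y\le TD^2/\rho\le m/4\le m-p .
\]
The probability that none of these slots fires is
\[
\prod_{k=1}^{m-p}\bigl(1-\Pr(Y\ge k)\bigr)
\le\exp\Bigl(-\sum_{k=1}^{m-p}\Pr(Y\ge k)\Bigr)
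=e^{-\E\lfloor Y\rfloor}\le e^{1-z}.
\]
Averaging over the conditioning completes the proof.

\subsection{Proof of Lemma~\ref{lem:ccv}}

Integrating the tail bound of Lemma~\ref{lem:audit} gives $\E V_p\le2\rho$. The
pointer stays in $\{0,\dots,m-1\}$. Because of the scheduled increments, each
value is used in at most $b\le3T/m$ rounds. Hence
\[
\E\sum_{t=1}^TH_t(x_t)\le b\sum_{p=0}^{m-1}\E V_p\le6T\rho
=\frac{24\Lambda D^2T^2}m .
\]
Also $\sum_td_{\K_t}(x_t)^2\le TD^2\le\Lambda D^2T^2/m$. Now \eqref{eq:split}
gives the first bound. The second follows from $\HistOne\le T(\Hist)^{1/2}$ and
Jensen's inequality.

\subsection{Proof of Lemma~\ref{lem:clean}}

By the standard Gaussian and chi-squared tail bounds, each Gram entry differs
from its mean by more than $\delta$ with probability at most $2e^{-n\delta^2/8}$.
There are $(2m+2)J4^mM$ vectors. Since $n\ge Cm^3\log(s+T)$, a union bound gives
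$\Pr(\mathcal G)\ge3/4$ for large $C$.

Fix $\omega$. A \emph{scenario} is a tuple $(W,k,\alpha_1,\dots,\alpha_{k-1},A)$
consisting of a possible memory value, a phase, labels for the earlier phases,
and a subset of $[2m]$. There are at most $2^SJ(4^mM)^J\le2^{M-3}$ scenarios.

Fix a scenario, without conditioning on its occurrence, and let $B=B(W)$. Let
$\mathcal F$ be generated by all the $u_\alpha$, and by those $w_{\alpha,i}$ for
which $i$ lies both in $B$ and in the set of $\alpha$. The functions $h_i$,
$i\in B$, are $\mathcal F$-measurable.

For each $j\in[M]$, start the learner after the loading stage with memory $W$ and
$(h_i)_{i\in B}$. Run it through $k$ phases with labels
$\alpha_1,\dots,\alpha_{k-1},(k,A,j)$. If these inputs violate
Assumptions~\ref{as:2} or~\ref{as:3}, define its actions to be $0$. In all cases
the actions are $\mathcal F$-measurable and have norm at most $2$. Call $j$
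\emph{bad} for the scenario if \eqref{eq:clean} fails in phase $k$ of this run.

Let $\alpha=(k,A,j)$. For $i\in A\cap B$, the cross-covariance of $v_\alpha$ and
$w_{\alpha,i}$ is $(\gamma-\gamma)I/n=0$. All vectors are jointly Gaussian. So
the $M$ collections $\bigl(v_\alpha,(e_{\alpha,i})_{i\notin B}\bigr)$ are
independent of each other and, jointly, of $\mathcal F$. The covariance of
$v_\alpha$ is at most $(1+m)I/n$. Given $\mathcal F$, the events ``$j$ is bad''
are therefore independent, and each has probability at most
\[
T\Bigl(e^{-n/(2048(1+m))}+4m\,e^{-n\delta^2/8}\Bigr)\le2^{-16J}.
\]
The last step uses $J\le\log T$ and the lower bound on $n$. So at least $M/(8J)$
indices are bad with probability at most $2^M2^{-2M}=2^{-M}$. By a union bound,
with probability at least $7/8$, every scenario has fewer than $M/(8J)$ bad
indices.

Fix vectors for which this event and $\mathcal G$ both hold. In the actual play,
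the scenario at the start of phase $k$ is determined by the vectors, $\omega$ and
$j_1,\dots,j_{k-1}$. The index $j_k$ is uniform and independent of these, so it
is bad with probability at most $1/(8J)$. If it is not bad, phase $k$ is clean.
The total failure probability is at most $1/4+1/8+1/8=1/2$.

\subsection{Proof of Theorem~\ref{thm:fixed}}

We first combine the polytope approximation argument of \citet{dudley1974} with
Helly's theorem.

\begin{lemma}\label{lem:dudley}
Let $0<\delta\le1/2$. Every finite family of closed convex subsets of $\K$ with
non-empty intersection $F$ has a subfamily of size $O(\delta^{1-n})$ whose
intersection $Q$ satisfies $d_F(x)\le\delta^2D$ for all $x\in Q$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be a sphere of radius $2D$ centered at a point of $\K$. Take a
$\delta D$-net of $\Sigma$ with $O(\delta^{1-n})$ points. For each net point $y$,
the open ball of radius $d_F(y)$ about $y$ misses $F$. By Helly's theorem, it
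misses the intersection of at most $n$ members of the family. Select these
members for every $y$. Then $F\subset Q$ and $d_Q(y)=d_F(y)$, so $P_Q(y)=P_F(y)$
at every net point.

Let $x\in Q\setminus F$, and write $x=\bar x+h\nu$ with $\bar x=P_F(x)$ and
$h=d_F(x)$. The ray from $\bar x$ in direction $\nu$ meets $\Sigma$ at
$y'=\bar x+\lambda\nu$, where $\lambda\ge D$ and $P_F(y')=\bar x$. Choose a net
point $y$ within $\delta D$ of $y'$. Put $u=P_F(y)-\bar x$ and
$v=y-P_F(y)-\lambda\nu$. By \eqref{eq:fne}, $\|u\|^2+\|v\|^2\le\delta^2D^2$.
Also $\ip\nu u\le0$, since $\nu$ is an outer normal to $F$ at $\bar x$. Because
$x\in Q$ and $P_Q(y)=P_F(y)$,
\[
0\ge\ip{y-P_F(y)}{x-P_F(y)}=\ip{\lambda\nu+v}{h\nu-u}
\ge Dh-\delta Dh-\delta^2D^2/2 .
\]
Hence $h\le\delta^2D$.
\end{proof}

We may assume $m\ge C_n\log T$ for a large constant $C_n$. Otherwise the trivial
bound $O(T^2)$ suffices, and we play $x_t=y_t$. The learner stores three groups
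of constraints.

\begin{enumerate}[leftmargin=*]
\item \emph{The latest constraint.}

\item \emph{A merge-and-reduce summary}, as in \citet{agarwal2004}. The past
rounds are split into blocks whose lengths are distinct powers of two. A block of
length one is represented by its own set. When two blocks of equal length merge,
we apply Lemma~\ref{lem:dudley} to the union of their representatives. By
induction, a point in all representatives of a block of length $2^j$ is within
$j\delta^2D$ of every $\K_\tau$ in that block. For a suitable
$\delta=O((\log T/m)^{1/(n-1)})$, at most $m/2$ constraints are stored.

\item \emph{A random sample.} Each new constraint is marked independently with
probability $m/(8T)$, and the first $\lfloor m/4\rfloor$ marked constraints are
kept. By the Chernoff bound, all marked constraints are kept, except with
probability $e^{-m/24}\le T^{-2}$.
\end{enumerate}

The action $x_t$ is the projection of $y_t$ onto the intersection of $\K$ and all
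stored sets, and $r_t=\|x_t-y_t\|^2$. The point $y_{t+1}$ is computed as in
RECLASP, with $\kappa=\sqrt T$ for convex losses. Then \eqref{eq:progress} holds,
and so do the regret bounds and Lemma~\ref{lem:move}. The state and the group
memberships take $O(m+\log T)$ bits.

By group 2, $d_{\K_\tau}(x_t)\le h:=\delta^2D\log_2T$ for all $\tau<t$. We now
show that most of these distances are much smaller. Fix a $(D/T)$-net of $\K$
with at most $(3T)^n$ points. Call round $\tau$ \emph{far} from a net point $z$
if $d_{\K_\tau}(z)>D/T$. The mark of round $\tau$ is independent of $g_\tau$ and
of the past. So the probability that $k$ rounds are far from $z$, and the first
$k$ of them are all unmarked, is at most $(1-m/(8T))^k$. For a suitable
$k=O(T\log T/m)$, this happens for some $z$ with probability at most $T^{-2}$.

Outside the two failure events, let $z$ be a net point nearest to $x_t$. No marked
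round $\tau<t$ is far from $z$, because $x_t\in\K_\tau$. Hence fewer than $k$
rounds $\tau<t$ are far from $z$. Every other round has
$d_{\K_\tau}(x_t)\le2D/T$. Thus $H_t(x_t)\le kh^2+4D^2/T$. Including the failure
events,
\[
\E\sum_{t=1}^TH_t(x_t)\le Tkh^2+6D^2
\le\tilde O\bigl(1+T^2m^{-1-4/(n-1)}\bigr).
\]

Finally, group 1 ensures $x_{t+1}\in\K_t$ for $t<T$. Therefore
\[
d_{\K_t}(x_t)\le\|x_t-x_{t+1}\|\le\eta_tL+D/T^2+\sqrt{r_{t+1}} .
\]
Since $\sum_t\eta_t^2=O(1)$, Lemma~\ref{lem:move} gives
$\sum_td_{\K_t}(x_t)^2\le O(\log T)$. The theorem now follows from
\eqref{eq:split}.

\end{document}
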